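# A sharp degree threshold for stabilisation by antagonistic interactions on tree-like regular networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a fully connected linear system, antagonistic interactions can stabilise a fixed point although a finite fraction of the variables is unstable in isolation. We determine how many interactions per variable this requires. We consider tree-like $k$-regular networks of $n$ nodes, with $k$ diverging at most polylogarithmically. The couplings are random, bounded and symmetrically distributed, and the growth rates are i.i.d., bounded and without atoms. We compute the limiting excess of the real part of the leading eigenvalue over its fully connected value. For $k=(\log n)^\gamma$ it is a staircase in $\gamma$ that can jump only at $\gamma=1,1/2,1/3,\dots$ For generic antagonistic parameters in the stabilised phase of the fully connected model, stability sets in sharply at $k=(b_*\log n)^{1/r_*}$. A variational formula gives the integer $r_*$ and the constant $b_*$. For skew-symmetric couplings $\pm\sigma$ with $\sigma$ large, $r_*$ is of order $\sqrt\sigma$. Conversely, no skew-symmetric interaction matrix of bounded norm and degree $(\log n)^{o(1)}$, chosen independently of the growth rates, stabilises the system.

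## 1 Introduction

Let $x_1(t),\dots,x_n(t)$ be real variables that evolve according to

$$\partial_t x_i=\sum_{j=1}^nA_{ij}x_j ,\qquad \mathbf A=\mathbf D+\mathbf X. \tag{1}$$

The diagonal matrix $\mathbf D$ contains the growth rates, and $\mathbf X$ contains the interactions. The origin is stable if $\operatorname{Re}\lambda_1<0$ and unstable if $\operatorname{Re}\lambda_1>0$, where the leading eigenvalue $\lambda_1$ is an eigenvalue of $\mathbf A$ with maximal real part.

In May's random matrix model all growth rates are equal, and interactions reduce stability [1]. Curé and Neri [2], whose spectral theory extends Ref. [3], found that heterogeneous growth rates change this conclusion. In a fully connected system, antagonistic interactions can give $\operatorname{Re}\lambda_1<0$ even when a finite fraction of the growth rates is positive. They left open the corresponding problem on sparse networks.

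Sparse antagonistic matrices have been studied with the cavity method and by numerical diagonalisation [4–7]. For heterogeneous growth rates the closest work is Ref. [7], which treats Erdős–Rényi graphs of fixed mean degree. It reports that the usual cavity criterion underestimates the spectrum at strong disorder, and attributes this to localised modes. On the rigorous side, the Brown measure associated with the fully connected model is known [8, 9]. Without diagonal disorder, outliers of elliptic matrices are understood in the dense case [10] and at degrees much larger than $(\log n)^5$ [11]. For symmetric Erdős–Rényi matrices, localised outliers appear at mean degree of order $\log n$ [12]. None of these works determines the connectivity that stabilisation requires.

Here we determine it for tree-like regular networks, under the assumptions of Sec. 2 and for growth rates without atoms. Stability is decided by rare regions, as in the theory of Lifshitz tails on trees [13]. An atypical ball of radius $r$ has probability of order $e^{-hk^r}$, so such balls appear when $k^r$ drops to order $\log n$. We identify the eigenvalues that they create, and prove that no other eigenvalue lies further to the right than these and the fully connected edge. For generic parameters in the stabilised phase this gives a sharp threshold $k=(b_*\log n)^{1/r_*}$. In contrast to May's criterion, the system is stable *above* the threshold.

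The upper bound on $\operatorname{Re}\lambda_1$ uses a known expansion of the resolvent in nonbacktracking paths [14, 15] and a weighted form of the trace method of Refs. [16, 17]. The lower bound needs a different argument, because an approximate eigenvector of a non-normal matrix need not indicate an eigenvalue. We resample one growth rate and apply Montel's theorem to the resolvent. Montel's theorem has been used in a related way for zeros of partition functions [18].

Section 2 defines the model and Sec. 3 describes its rare regions. Section 4 gives the result for the leading eigenvalue, Sec. 5 gives the results on stability, and Sec. 6 discusses their scope. The proofs are in the appendices.

## 2 Sparse random matrices with diagonal disorder

Let $C_{ij}$ be the adjacency matrix of a simple $k$-regular graph on $n$ vertices. We consider

$$A_{ij}=D_i\delta_{i,j}+X_{ij},\qquad X_{ij}=C_{ij}J_{ij}/\sqrt k, \tag{2}$$

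under three assumptions.

**(A1)** The degree satisfies $k\to\infty$ and $k\le(\log n)^{O(1)}$. Every ball of radius $\ell=\lfloor(\log n)^{2/3}\rfloor$ contains at most one cycle. Balls are understood as induced subgraphs.

**(A2)** The pairs $(J_{ij},J_{ji})$ are i.i.d. and bounded. Their law is invariant under exchanging the two entries and under changing the sign of both. We write $\langle J_{ij}^2\rangle=\sigma^2>0$ and $\langle J_{ij}J_{ji}\rangle=\tau\sigma^2$.

**(A3)** The $D_i$ are i.i.d. and independent of the couplings. Their law $p_D$ has compact support, with minimum $d_-$ and maximum $d_+$.

Both laws are independent of $n$. We call the interactions *antagonistic* if $J_{ij}J_{ji}\le0$ almost surely and $\tau<0$.

An event holds with high probability (w.h.p.) if its probability tends to one. An inequality with an $o(1)$ term holds w.h.p. if it does so with any fixed positive number in place of that term.

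A uniformly random $k$-regular graph, with $k$ in the stated range, satisfies (A1) w.h.p. Indeed, a ball with two cycles contains one of $\ell^{O(1)}$ graphs with $v=O(\ell)$ vertices and $v+1$ edges. By the subgraph bound of Ref. [19], each occurs with probability at most $n^v(Ck/n)^{v+1}=n^{-1+o(1)}$.

## 3 Cavity fields of rare regions

Seen from a vertex $i$, a neighbour $j$ carries the *label* $\xi_{ij}=(D_j,J_{ij},J_{ji})$. Let $\nu_0$ be the law of a label and $\Xi$ its support. For $\xi=(x,y,y')$ we put $q=-yy'$, and likewise $q_{ij}=-J_{ij}J_{ji}$.

On a rooted tree, the Schur complement formula gives the resolvent entry at the root $v$ as $1/(z-D_v+\kappa_v)$. The cavity fields obey

$$\kappa_i=\frac1k\sum_{j\text{ child of }i}\frac{q_{ij}}{z-D_j+\kappa_j}. \tag{3}$$

### 3.1 The typical field

Define

$$G(w)=\int\frac{p_D(dx)}{w-x},\qquad \Omega=\Big\{w\in\mathbb C\setminus\operatorname{supp}p_D:\ \sigma^2\int\frac{p_D(dx)}{|w-x|^2}<1\Big\},$$

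and

$$w_*=\inf\big(\Omega\cap(d_+,\infty)\big),\qquad \Lambda_0=\lim_{w\downarrow w_*}\big(w+\tau\sigma^2G(w)\big). \tag{4}$$

The number $\Lambda_0$ is the right edge of the spectrum in the fully connected theory. For uniform $p_D$, Eq. (4) is the explicit formula of Ref. [2]. Let $\mathbb H=\{\operatorname{Re}z>\Lambda_0\}$. The following fact is essentially contained in Refs. [8, 9], and Appendix A gives a short proof.

**Lemma 1.** *For $z\in\mathbb H$ the equation $z=w+\tau\sigma^2G(w)$ has a unique solution $w(z)\in\Omega$, which is holomorphic in $z$.*

The typical cavity field is

$$\kappa_0(z)=w(z)-z=\int\frac{q}{w(z)-x}\,\nu_0(d\xi).$$

### 3.2 Patterns and their resonances

A *pattern* describes an atypical ball in a typical environment. It has a depth, a field $\kappa(z)$ and a cost $h\in[0,\infty]$.

* The only pattern of depth $0$ has field $\kappa_0$ and cost $0$.
* A pattern of depth $1$ is a probability measure $\nu$ on $\Xi$. Its field and cost are
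$$\kappa(z)=\int\frac{q}{w(z)-x}\,\nu(d\xi),\qquad h=\mathrm{KL}(\nu|\nu_0), \tag{5}$$
where KL denotes relative entropy.
* A pattern of depth $r\ge2$ is a finite list of weights $\alpha_a>0$ summing to one, labels $\xi_a\in\Xi$, and patterns $(\kappa_a,h_a)$ of depth $r-1$. Its field and cost are
$$\kappa(z)=\sum_a\frac{\alpha_aq_a}{z-x_a+\kappa_a(z)},\qquad h=\sum_a\alpha_ah_a. \tag{6}$$

Thus a pattern is a finite weighted tree that ends in *terminal measures* $\nu$. Only these measures contribute to the cost, because the last generation contains almost all vertices of a ball.

There is a constant $L_0$ with the following properties for $z\in\mathbb H$ and $|z|\ge L_0$. We have $|\kappa_0|\le1$ and $|z-x|\geq2$ on $\operatorname{supp}p_D$, and each map $\kappa\mapsto q/(z-x+\kappa)$ sends the unit disc into itself with Lipschitz constant at most $1/2$. In particular, all fields are meromorphic on $\mathbb H$.

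A *resonance* of a pattern is a solution $z\in\mathbb H$ of

$$z-x+\kappa(z)=0\qquad\text{for some }x\in\operatorname{supp}p_D.$$

All resonances satisfy $|z|<L_0$. For $b\ge0$ we define

$$\Lambda_r(b)=\sup\Big(\{\Lambda_0\}\cup\big\{\operatorname{Re}z:\ z\text{ is a resonance of a pattern of depth }r\text{ with }bh<1\big\}\Big). \tag{7}$$

For $b=0$ the cost is unconstrained, and we write $\Lambda_r=\Lambda_r(0)$. This agrees with Eq. (4), since the pattern of depth $0$ has no resonance. The function $\Lambda_r(b)$ is nonincreasing in $b$, and Appendix A shows that

$$\Lambda_{r-1}\le\Lambda_r(b)\le\Lambda_r. \tag{8}$$

## 4 Leading eigenvalue

The main result holds for every $\tau\in[-1,1]$.

**Theorem 1.** *Assume (A1)–(A3), and fix an integer $r\ge0$ and a number $b\in[0,\infty)$.*

*(i) If $k^{r+1}/\log n\to\infty$ and $\liminf k^r/\log n\ge b$, then w.h.p.*
$$\operatorname{Re}\lambda_1\le\Lambda_r(b)+o(1).$$

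*(ii) If $p_D$ has no atoms, $\limsup k^r/\log n\le b$ and $\Lambda_r(b)>\Lambda_0$, then w.h.p.*
$$\operatorname{Re}\lambda_1\ge\Lambda_r(b)-o(1).$$

Part (i) is proved in Appendices B and C, and part (ii) in Appendix D. When $p_D$ has no atoms, they give the convergence in probability

$$\max\{\operatorname{Re}\lambda_1,\Lambda_0\}\longrightarrow
\begin{cases}\Lambda_0,& k\gg\log n,\\ \Lambda_r,&(\log n)^{1/(r+1)}\ll k\ll(\log n)^{1/r},\\ \Lambda_r(b),&k\sim(b\log n)^{1/r},\ b>0.\end{cases} \tag{9}$$

Hence for $k\sim(\log n)^\gamma$ the limit is constant between consecutive reciprocals of integers. The last line of Eq. (9) describes the windows between these plateaus.

## 5 Stability of linear dynamical systems

Throughout this section $p_D$ has no atoms. We are interested in the regime $\Lambda_0<0<d_+$ found in Ref. [2]. In this regime a finite fraction of the variables is unstable in isolation, while the fully connected theory gives a stable system.

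### 5.1 Stabilisation sets in at a root of $\log n$

Define

$$r_*=\min\{r:\Lambda_r>0\},\qquad b_*=\sup\{b:\Lambda_{r_*}(b)>0\}.$$

We call the parameters *generic* if $\Lambda_{r_*-1}\ne0$ and $\Lambda_{r_*}(b)$ vanishes for at most one $b$. Translating $p_D$ by $t$ adds $t$ to every $\Lambda_r(b)$, and a monotone function has at most countably many plateaus. Genericity therefore fails for at most countably many translates of any given $p_D$.

**Theorem 2.** *Assume (A1)–(A3), that $p_D$ has no atoms, that the interactions are antagonistic, and that $\Lambda_0<0<d_+$.*

*(a) The sequence $\Lambda_r$ is nondecreasing and converges to $d_+$, so $1\le r_*<\infty$. If $|J_{ij}J_{ji}|$ is bounded away from zero, then $\Lambda_r<d_+$ for every $r$, so the staircase has infinitely many steps.*

*(b) For generic parameters $0<b_*<\infty$. For every $\varepsilon>0$, the system is w.h.p.*

$$\text{stable if }\ k\ge(1+\varepsilon)(b_*\log n)^{1/r_*},\qquad\text{unstable if }\ k\le(1-\varepsilon)(b_*\log n)^{1/r_*}.$$

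The proof is in Appendix E. If $0$ belongs to the support of $J_{ij}J_{ji}$, then some pattern of depth one has $\kappa=0$, and so $r_*=1$. The next result shows that $r_*$ can also be arbitrarily large.

### 5.2 Strong interactions lower the exponent

**Theorem 3.** *Assume (A1)–(A3) with $J_{ij}=-J_{ji}=\pm\sigma$. Let $p_D$ have no atoms and satisfy $\langle D\rangle<0<d_+$. There are constants $c,C,\sigma_0>0$, depending only on $p_D$, such that for every fixed $\sigma\ge\sigma_0$ we have $\Lambda_0<0$ and*

$$c\sqrt\sigma\le r_*\le C\sqrt\sigma .$$

*If $k\sim(\log n)^\gamma$ with $\gamma>0$, the system is w.h.p. stable for $\gamma\sqrt\sigma>1/c$ and unstable for $\gamma\sqrt\sigma<1/C$.*

Up to constants, the condition for stability is therefore

$$\sqrt\sigma\,\log k\gtrsim\log\log n .$$

Both stronger and more numerous interactions help. The unstable resonance constructed in the proof (Appendix F) is oscillatory, with frequency close to $2\sigma$.

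### 5.3 Lower degrees do not suffice

The last result concerns deterministic interaction matrices on graphs that need not be regular or tree-like. The graph of $\mathbf X$ joins $i$ and $j$ when $X_{ij}$ or $X_{ji}$ is nonzero.

**Theorem 4.** *Let the $D_i$ be i.i.d. with a compactly supported law without atoms. Let $\mathbf X$ be deterministic real matrices with zero diagonal and $\|\mathbf X\|=O(1)$, whose graphs have maximal degree $k\le(\log n)^{o(1)}$. Suppose that one of the following holds:*

* *$\mathbf X$ is skew-symmetric;*
* *for every fixed $R$ and all large $n$, at least $\sqrt n$ vertices have a bipartite ball of radius $R$.*

*Then w.h.p. $\operatorname{Re}\lambda_1(\mathbf D+\mathbf X)\ge d_+-o(1)$.*

The proof is in Appendix G. The second case includes all locally tree-like networks of bounded degree with bounded couplings. On such networks, interactions chosen independently of the growth rates cannot stabilise a large system with $d_+>0$.

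## 6 Discussion

The stabilisation found in Ref. [2] survives on very sparse networks. By Theorem 3, any positive power of $\log n$ is a sufficient degree when $\langle D\rangle<0$ and the skew-symmetric couplings are strong enough. By Theorem 4, no skew-symmetric design of bounded norm works at degree $(\log n)^{o(1)}$, unless it uses the positions of the unstable variables.

Equal degrees matter. An Erdős–Rényi graph with mean degree below $(1-\varepsilon)\log n$ has many isolated vertices, and so is w.h.p. unstable when $d_+>0$. When $r_*\ge2$, a regular network needs only a vanishing fraction of that number of links.

Two limitations remain. First, we have not proved that $\operatorname{Re}\lambda_1\ge\Lambda_0-o(1)$, which is why Eq. (9) contains a maximum. This bound plays no role in Sec. 5. Second, the lower bounds require that $p_D$ has no atoms. For the two-valued growth rates of Ref. [2], we obtain only the upper bound of Theorem 1(i).

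## A Properties of the cavity fields

In the appendices, $c$ and $C$ denote positive constants that do not depend on $n$. We write $d_W$ for the Wasserstein-1 distance.

**Proof of Lemma 1.** Put $\phi(w)=w+\tau\sigma^2G(w)$. For distinct $w,w'\in\Omega$, the Cauchy–Schwarz inequality gives

$$\sigma^2|G(w)-G(w')|<|w-w'|,\qquad |\phi(w)-w|\le\sigma .$$

Thus $\phi$ is injective on $\Omega$, and $G$ and $\phi$ extend continuously to $\overline\Omega$.

Let $w=u+iv\in\partial\Omega$. Then $u\le w_*$. We also have $\sigma^2\operatorname{Im}G(w)=-v$. For $v\neq0$ this holds because the inequality defining $\Omega$ becomes an equality. For $v=0$ it holds because $\sigma^2|\operatorname{Im}G|\le|\operatorname{Im}w|$ on $\Omega$.

The number $\sigma^2(G(w_*)-G(w))$ therefore has imaginary part $v$ and modulus at most $|w_*-w|$. Its real part is then at most $w_*-u$ in absolute value. Since $|\tau|\le1$, we obtain $\operatorname{Re}\phi(w)\le\Lambda_0$.

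It follows that $\phi(\Omega)\cap\mathbb H$ is closed in $\mathbb H$. It is also open and nonempty, so it equals $\mathbb H$. ∎

We will repeatedly use one consequence of Eqs. (5) and (6). Suppose that, on a compact set $Z\subset\mathbb H$, the denominators $|z-x+\kappa(z)|$ are uniformly bounded below for all patterns of depth less than $r$. Then two patterns of depth $r$ that differ only in their terminal measures satisfy

$$|\kappa(z)-\kappa'(z)|\le C\,\operatorname{av}\,d_W(\nu,\nu'),\qquad z\in Z. \tag{10}$$

Here av is the average over terminal measures, with the weights of the pattern.

**Lemma 2.** *(a) Every resonance of a pattern of depth $r\ge1$ is a limit of resonances of finite-cost patterns of depth $r$. It is also a limit of resonances of zero-cost patterns of depth $r+1$. In particular, Eq. (8) holds.*

*(b) Let $Z$ be a compact subset of $U=\{\operatorname{Re}z>\Lambda_r(b)\}$. There is $c>0$ such that*
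$$|z-x+\kappa(z)|\ge c\qquad(z\in Z,\ x\in\operatorname{supp}p_D)$$
*for all patterns of depth less than $r$, and for all patterns of depth $r$ with $bh\le1+c$.*

**Proof.** (a) Each terminal measure is a weak limit of finitely supported measures. Since $\Xi=\operatorname{supp}\nu_0$, it is also a weak limit of measures with finite relative entropy. Take a small circle about the resonance that avoids the zeros and poles of all denominators. The approximating fields converge uniformly on it, so the argument principle gives a resonance inside.

The field $\kappa_0$ is also the field of the depth-one pattern $\nu_0$. Hence a pattern with finitely supported terminal measures has the same field as a zero-cost pattern of the next depth.

(b) We use induction on the depth $j\le r$, for all compact $Z\subset U$ at once. The case $j=0$ holds because $w(z)\notin\operatorname{supp}p_D$.

By the induction hypothesis, the fields of depth $j$ are holomorphic and locally uniformly bounded on $U$. If the claim fails, some sequence $z-x_m+\kappa_m(z)$ converges locally uniformly to a function with a zero in $U$. The limit is not identically zero, because $|\kappa_m|\le1$ for large $z$.

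When $j=r$ and $b>0$, the costs can be taken to satisfy $bh_m\le1+1/m$. In that case we replace each terminal measure $\nu$ by $(1-2/m)\nu+(2/m)\nu_0$. Convexity of the entropy gives $bh_m<1$, and by Eq. (10) the limit is unchanged.

In all cases Hurwitz's theorem gives a resonance in $U$, contradicting Eq. (7) or Eq. (8). ∎

## B Resolvent of a matrix with random signs

Let $\mathbf Y$ be a complex matrix supported on the edges of a graph satisfying (A1). Let $\boldsymbol\Delta$ be a complex diagonal matrix. Suppose that nonzero numbers $m_{i\to j}$ and $m_i$ solve the cavity equations

$$\frac1{m_{i\to j}}=\Delta_i-\sum_{l\ne j}Y_{il}Y_{li}\,m_{l\to i},\qquad \frac1{m_i}=\Delta_i-\sum_{l}Y_{il}Y_{li}\,m_{l\to i}. \tag{11}$$

In this appendix and the next, a *path* is a nonbacktracking walk $\gamma=(v_0,\dots,v_t)$. We write $\bar\gamma$ for its reversal and define its weight by

$$W(\gamma)=\prod_{a=1}^tY_{v_{a-1}v_a}\,m_{v_a\to v_{a-1}} .$$

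Let $Y^\epsilon_{ij}=\epsilon_{ij}Y_{ij}$, where the $\epsilon_{ij}=\epsilon_{ji}$ are independent uniform signs. These signs do not change Eq. (11).

**Lemma 3.** *Fix $M\ge1$ and $\theta\in(0,1)$. Suppose that $\sqrt k|Y_{ij}|$, $|m_{i\to j}|$ and $|m_i|$ are at most $M$. Suppose also that, for all $v$ and $t\ge1$,*

$$\sum_{\gamma\text{ from }v,\ |\gamma|=t}\big(|W(\gamma)|^2+|W(\bar\gamma)|^2\big)\le M\theta^{2t}. \tag{12}$$

*Then $\|(\boldsymbol\Delta-\mathbf Y^\epsilon)^{-1}\|\le n$ with probability at least $1-n^{-3}$, for all $n$ beyond a bound that does not depend on $\mathbf Y$ or $\boldsymbol\Delta$.*

**Proof.** Define a matrix $\mathbf B$ on directed edges by $B_{(u,v),(v,l)}=Y^\epsilon_{vl}\,m_{l\to v}$ for $l\ne u$, with all other entries zero. Put $p=\lceil K(\log n)^{1/3}\rceil$, where $K$ is a large constant.

*Step 1: expansion of the trace.* Expanding the trace and averaging over the signs gives

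$$\mathbb E\|\mathbf B^\ell\|^{2p}\le\mathbb E\operatorname{Tr}\big(\mathbf B^\ell(\mathbf B^{\ell})^*\big)^p\le k^p\sum_{\gamma_1,\dots,\gamma_{2p}}\prod_{a}|W(\gamma_a)|. \tag{13}$$

The paths $\gamma_a$ have length $\ell$. Cyclically consecutive paths share alternately their last and their first vertex. Every edge of the union $\Gamma$ of the paths is traversed at least twice. The factor $k^p$ counts the initial edges, which carry no weight.

*Step 2: the number of shapes.* Let $\operatorname{exc}$ denote the number of edges of a graph minus its number of vertices. Two paths that meet lie in a ball of radius $\ell$, so their union has at most one cycle. Therefore

$$\operatorname{exc}(\gamma\cap\gamma')=\operatorname{exc}\gamma+\operatorname{exc}\gamma'-\operatorname{exc}(\gamma\cup\gamma')\ge-2,$$

and the intersection has at most three components. Adding $\gamma_a$ to the union of the earlier paths raises the excess by at most the number of components of their intersection. This number is at most $3(a-1)$. Hence $\operatorname{exc}\Gamma=O(p^2)$.

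Mark the endpoints of the paths and all vertices of degree at least three in $\Gamma$. Every leaf of $\Gamma$ is an endpoint, and $\sum_v(\deg v-2)=2\operatorname{exc}\Gamma$. So there are $O(p^2)$ marked vertices. They cut $\Gamma$ into $O(p^2)$ *chains*, whose interior vertices are unmarked and have degree two. Each $\gamma_a$ is a concatenation of whole chains.

At most three paths of length $\ell$ join two given vertices. Indeed, all such paths lie in a ball with at most one cycle. At most one avoids the edges of the cycle, and at most one runs along the cycle in each direction.

The *shape* of a term in Eq. (13) is the isomorphism class of $(\Gamma;\gamma_1,\dots,\gamma_{2p})$. It is determined by the multigraph of chains, their lengths, the endpoints of the paths, and at most three choices for each path. The number of shapes is thus at most $(p\ell)^{O(p^2)}=n^{o(1)}$.

*Step 3: the weight of a shape.* For a chain $\chi$ of length $t$, put $V(\chi)=\max\{|W(\chi)|,|W(\bar\chi)|\}$. For large $n$ we have $V(\chi)\le(M^2/\sqrt k)^t\le\theta^t$. A chain traversed $s\ge2$ times contributes at most $V(\chi)^s$. By Eq. (12), the sum of $V(\chi)^s$ over all positions of the chain with a given first vertex is at most $M\theta^{st}$.

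Place one marked vertex in the graph, in $n$ ways. Then place the chains one at a time, each starting from a vertex already placed, and drop all other constraints. The products $st$ sum to $2p\ell$, so a shape contributes at most $nM^{O(p^2)}\theta^{2p\ell}$. For large $K$, Markov's inequality gives

$$\mathbb P\big(\|\mathbf B^\ell\|>1/2\big)\le n^{1+o(1)}\theta^{2p\ell}\le n^{-3}.$$

*Step 4: the inverse.* Suppose that $\|\mathbf B^\ell\|\le1/2$. Since $\|\mathbf B\|\le M^2\sqrt k$, we have

$$\sum_{t\geq0}\|\mathbf B^t\|\le2\ell(M^2\sqrt k)^\ell=n^{o(1)}.$$

Let $W^\epsilon$ denote the weights built from $\mathbf Y^\epsilon$, and define

$$R_{ij}=m_i\sum_{t\ge0}\ \sum_{\gamma:i\to j,\ |\gamma|=t}W^\epsilon(\gamma).$$

The term of length $t\ge1$ is $\mathbf B^{t-1}$ multiplied on each side by a matrix of norm $O(\sqrt k)$. So the series converges and $\|\mathbf R\|\le n^{o(1)}$.

We now compute $[\mathbf R(\boldsymbol\Delta-\mathbf Y^\epsilon)]_{ij}$. Appending a step $l\to j$ to a path gives either a path $\gamma$ ending at $j$, or such a path followed by an excursion $j\to l\to j$. The terms belonging to a path $\gamma$ that enters $j$ from $u$ add up to

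$$m_iW^\epsilon(\gamma)\Big[\Delta_j-\frac1{m_{j\to u}}-\sum_{l\ne u}Y_{jl}Y_{lj}m_{l\to j}\Big]=0 .$$

By Eq. (11), the path of length zero contributes $\delta_{i,j}$. The regrouping is legitimate because it shifts lengths by at most one and $\|\mathbf B^t\|\to0$. Hence $\mathbf R$ is the inverse. ∎

**Corollary.** *Under (A1)–(A3) there is a constant $L$ such that $\|\mathbf X\|+\max\{|d_-|,|d_+|\}\le L$ w.h.p.*

**Proof.** By (A2), $\mathbf X^\epsilon$ has the same law as $\mathbf X$. Condition on $\mathbf X$, let $|J_{ij}|\le M_0$, and take for $\mathbf Y$ either of the Hermitian matrices $(\mathbf X+\mathbf X^T)/2$ and $(\mathbf X-\mathbf X^T)/2i$.

Let $\boldsymbol\Delta=z\mathbf 1$ with $z$ real and $|z|\ge3M_0$. Brouwer's theorem gives a solution of Eq. (11) bounded by $1/(2M_0)$, and Eq. (12) holds with $\theta=1/2$. Apply Lemma 3 on a net of mesh $1/(2n)$ in $3M_0\le|z|\le M_0\sqrt k$. Since $\|\mathbf Y^\epsilon\|\le M_0\sqrt k$ always, we obtain $\|\mathbf Y^\epsilon\|\le3M_0$ w.h.p. ∎

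## C Proof of the upper bound in Theorem 1

Fix $a>\Lambda_r(b)$ and put $Z=\{\operatorname{Re}z\ge a,\ |z|\le L\}$. We show that w.h.p. the hypotheses of Lemma 3 hold with $\mathbf Y=\mathbf X$ and $\boldsymbol\Delta=z-\mathbf D$, for all $z\in Z$ and with the same $M$ and $\theta$.

This suffices. Applying Lemma 3 on a net of $O(n^2)$ points shows that w.h.p. $\mathbf D+\mathbf X^\epsilon$ has no eigenvalue in $Z$. This matrix has the law of $\mathbf A$, and the Corollary excludes eigenvalues with $|z|>L$.

All estimates below are uniform in $z\in Z$.

### C.1 Which patterns occur

Let $\mathbf P=(C_{ij}/k)$ be the transition matrix of the simple random walk. Put

$$\nu_i=\frac1k\sum_{j\sim i}\delta_{\xi_{ij}},\qquad\omega_i=d_W(\nu_i,\nu_0).$$

Partition $\Xi$ into finitely many cells of diameter at most $\delta$, and discard the $\nu_0$-null cells. Let $N$ be the number of remaining cells. Let $\tilde\nu_i$ have the same cell masses as $\nu_i$ and be proportional to $\nu_0$ on each cell. Then $d_W(\nu_i,\tilde\nu_i)\le\delta$. Moreover, $h_i=\mathrm{KL}(\tilde\nu_i|\nu_0)$ is a bounded, uniformly continuous function of the cell masses.

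We claim that, for fixed $j\ge0$ and $t>0$,

$$\mathbb P\big(\|\mathbf P^jh\|_\infty\ge t\big)\le n\exp\big(-(t-o(1))k^{j+1}\big). \tag{14}$$

To prove this, take a breadth-first spanning tree of the ball of radius $j+1$ about a vertex $v$. It omits at most one edge, so each vertex of depth at most $j$ has at least $k-2$ children. For $u$ of depth $j$, define $h'_u$ like $h_u$, but using the labels of $k-2$ of its children. All these labels are independent. The random walk descends the tree for $j$ steps with probability $1-O(1/k)$, so

$$(\mathbf P^jh)_v\le k^{-j}\sum_uh'_u+o(1).$$

The method of types [20] gives $\mathbb E\,e^{(k-2)h'_u}\le k^N$. Markov's inequality and a union bound over $v$ prove Eq. (14).

By Pinsker's inequality, $\omega\le\delta+C\sqrt h$. Since $k^{r+1}\gg\log n$ and $\delta$ is arbitrary, Eq. (14) and Jensen's inequality give

$$\|\mathbf P^r\omega\|_\infty=o(1)\quad\text{w.h.p.} \tag{15}$$

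If $b>0$, then $r\ge1$. In that case Eq. (14) also gives, for any fixed $\delta,c>0$,

$$b\,\|\mathbf P^{r-1}h\|_\infty\le1+c\quad\text{w.h.p.} \tag{16}$$

We work on these events from now on.

### C.2 An approximate solution of the cavity equations

Define

$$\kappa_i^{(0)}=\kappa_0,\qquad\kappa_i^{(j+1)}=\frac1k\sum_{l\sim i}\frac{q_{il}}{z-D_l+\kappa_l^{(j)}}. \tag{17}$$

For $j\ge1$, $\kappa^{(j)}_i$ is the field of a pattern of depth $j$ whose terminal measures $\nu_u$ have total weights $(\mathbf P^{j-1})_{iu}$. Lemma 2(b) bounds its denominators below when $j<r$, and also when $j=r$ and $b=0$.

When $j=r$ and $b>0$, replace each $\nu_u$ by $\tilde\nu_u$. The new pattern has cost $(\mathbf P^{r-1}h)_i$, so Lemma 2(b) applies to it by Eq. (16). By Eq. (10), the field changes by at most $C\delta$. Choosing $\delta$ small, we obtain in all cases

$$|z-D_i+\kappa_i^{(j)}|\ge c/2\qquad(0\le j\le r).$$

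Subtracting consecutive instances of Eq. (17) gives the entrywise bound

$$|\kappa^{(j+1)}-\kappa^{(j)}|\le C\,\mathbf P^j\omega\qquad(0\le j\le r). \tag{18}$$

Together with Eq. (15), this implies

$$\|\kappa^{(r+1)}-\kappa^{(r)}\|_\infty=o(1),\qquad\big\|\mathbf P^r|\kappa^{(r)}-\kappa_0|\big\|_\infty=o(1). \tag{19}$$

Put $m^*_i=1/(z-D_i+\kappa^{(r)}_i)$. These numbers are bounded above and below in modulus.

### C.3 Decay of path sums

Let $f_{il}$ be one of $J_{il}^2$, $J_{li}^2$ and $|q_{il}|$, so that $\langle f\rangle\le\sigma^2$. Define

$$Q_{il}=\frac{C_{il}}k f_{il}|m_l^*|^2,\qquad \beta=\langle f\rangle\int\frac{p_D(dx)}{|w(z)-x|^2}.$$

By Lemma 1, $\beta\le\beta_0<1$ on $Z$. Writing $\vec1$ for the vector of ones, we have the entrywise bounds

$$\mathbf Q\le C\mathbf P,\qquad|\mathbf Q\vec1-\beta\vec1|\le C\omega+C\mathbf P|\kappa^{(r)}-\kappa_0| .$$

We also have the identity

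$$\mathbf Q^t\vec1-\beta^t\vec1=\sum_{s<t}\beta^{t-1-s}\mathbf Q^s(\mathbf Q\vec1-\beta\vec1).$$

Multiplying by $\mathbf Q^r$ and using Eqs. (15) and (19), we find for each fixed $t$ that

$$\|\mathbf Q^{r+t}\vec1\|_\infty\le C^r\beta_0^t+o(1).$$

Choose $t$ so that the right-hand side is eventually below $1/2$. Submultiplicativity then gives a constant $\beta_1<1$ such that

$$\|\mathbf Q^s\vec1\|_\infty\le C\beta_1^s\qquad\text{for all }s\ge0. \tag{20}$$

### C.4 An exact solution

On vectors indexed by directed edges, consider the map

$$F(\kappa)_{i\to j}=\frac1k\sum_{l\sim i,\ l\ne j}\frac{q_{il}}{z-D_l+\kappa_{l\to i}} .$$

By Eq. (19), the vector $\kappa^*_{i\to j}=\kappa_i^{(r)}$ satisfies $\|F(\kappa^*)-\kappa^*\|_\infty=o(1)$.

Take $f=|q|$ and $\beta_2\in(\beta_1,1)$, and put $u=\sum_{s\geq0}\beta_2^{-s}\mathbf Q^s\vec1$. Then $1\le u_i\le C$ and $\mathbf Qu\le\beta_2u$. In the norm $\max|\kappa_{i\to j}|/u_i$, the map $F$ has Lipschitz constant at most $\beta_2(1+C\rho)$ on a ball of small radius $\rho$ about $\kappa^*$. For small fixed $\rho$ it is a contraction, so it has a fixed point $\kappa=\kappa^*+o(1)$.

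The numbers $m_{i\to j}=1/(z-D_i+\kappa_{i\to j})$ solve Eq. (11). Both they and the $m_i$ equal $m_i^*(1+o(1))$, uniformly over all edges.

The sum of $|W(\gamma)|^2$ in Eq. (12) is at most $(1+o(1))^t(\mathbf Q^t\vec1)_v$ with $f_{il}=J_{il}^2$. The sum of $|W(\bar\gamma)|^2$ obeys the same bound with $f_{il}=J_{li}^2$, up to the bounded factor $|m^*_{v_0}/m^*_{v_t}|^2$. Hence Eq. (20) implies Eq. (12) with $\theta^2=\beta_2$. ∎

## D Proof of the lower bound in Theorem 1

### D.1 Resampling one growth rate

Let $\mathbf A^{(v)}$ be $\mathbf A$ with row and column $v$ removed. The rational function

$$f_n(z)=D_v+\frac{\det(z-\mathbf A)}{\det(z-\mathbf A^{(v)})}=D_v+\frac1{[(z-\mathbf A)^{-1}]_{vv}} \tag{21}$$

does not depend on $D_v$. The following lemma makes no assumption about $\mathbf X$.

**Lemma 4.** *Let $p_D$ have no atoms, and let $I$ be a compact interval with $p_D(I)>0$. Let $v$ be a random vertex, defined w.h.p. Let $\mathcal F$ be generated by $v$ and all entries of $\mathbf A$ except $D_v$. Suppose that $D_v$ has conditional law $p_D(\cdot|I)$ given $\mathcal F$, and that the events $E_n\in\mathcal F$ hold w.h.p.*

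*If $\mathbb P(\operatorname{Re}\lambda_1\le a)\not\to0$, then there are a subsequence and realisations in $E_n$ along which $f_n$ converges on $\{\operatorname{Re}z>a\}$, locally uniformly in the spherical metric. The limit is either constant, or a meromorphic function that omits some value in $I$.*

**Proof.** Along a subsequence the probability is at least some $2\delta>0$. For large $n$, some realisation in $E_n$ therefore satisfies $\mathbb P(\operatorname{Re}\lambda_1\le a\,|\,\mathcal F)\ge\delta$.

Since $p_D$ has no atoms, there is $\eta>0$ such that every interval of length $2\eta$ has $p_D(\cdot|I)$-measure less than $\delta/3$. Hence $\operatorname{Re}\lambda_1\le a$ holds for three values of $D_v$ in $I$ at mutual distance at least $\eta$. By Eq. (21), $f_n$ omits these three values on $\{\operatorname{Re}z>a\}$.

Pass to a subsequence along which the three values converge. The Möbius maps $T_n$ that send them to $0,1,\infty$ converge to a Möbius map. By Montel's theorem, holomorphic functions that omit $0$ and $1$ form a normal family. So a subsequence of $T_n\circ f_n$ converges. By Hurwitz's theorem, the limit is constant or omits $0$. ∎

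### D.2 Finding a pattern in the graph

Let $\Lambda_0<a<\Lambda_r(b)$. By Eq. (7) and Lemma 2(a), there is a pattern $(\kappa,h)$ of depth $r\geq1$ with $h<\infty$ and $bh<1$ such that

$$z_0+\kappa(z_0)=x_0\in\operatorname{supp}p_D\qquad\text{for some }z_0\text{ with }\operatorname{Re}z_0>a.$$

By the open mapping theorem, there is a compact interval $I$ centred at $x_0$ such that

$$z+\kappa(z)\ \text{ takes every value in }I\text{ on }\{\operatorname{Re}z>a\}. \tag{22}$$

Put $t_n=\lfloor\log\log n\rfloor$. Starting from any vertex, walk $t_n+1$ steps away from the cycle in its $\ell$-ball, if there is one. The vertex reached has a tree as its $t_n$-ball. A greedy choice therefore gives $nk^{-O(t_n)}=n^{1-o(1)}$ centres whose $t_n$-balls are disjoint trees.

Around each centre, assign the vertices of depth less than $r$ to the nodes of the pattern, in the proportions $\alpha_a+O(1/k)$. Call the centre $v$ *successful* if the following three conditions hold:

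* $D_v\in I$;
* all labels at depths $1,\dots,r-1$ are within $\eta$ of the prescribed labels;
* for each vertex of depth $r-1$, the empirical law of the labels of its children is within $\eta$ of the prescribed terminal measure.

The first two conditions have probability $e^{-O(k^{r-1})}$. By Sanov's theorem [20], the empirical law of $k-O(1)$ independent labels lies in a given neighbourhood of $\nu$ with probability at least $e^{-k(\mathrm{KL}(\nu|\nu_0)+o(1))}$. So the centres are successful independently, each with probability at least

$$e^{-(h+o(1))k^r}\ge n^{-bh-o(1)}.$$

As $bh<1$, a successful centre exists w.h.p. This remains true for some sequence $\eta=\eta_n\to0$. Let $v$ be the first successful centre in a fixed order. Its selection involves $D_v$ only through the condition $D_v\in I$, as Lemma 4 requires.

### D.3 Identification of the limit

We claim that $f_n(z)\to z+\kappa(z)$ in probability for every sufficiently large real $z$.

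Fix $t>r$, and restrict $\mathbf A$ to the ball of radius $t$ about $v$. By the Corollary and the Neumann series, this changes $f_n(z)$ by $O(2^{-t})$ w.h.p. The ball is a tree, so Eq. (3) applies, with zero fields at the leaves. For $z\ge L_0$ the recursion contracts by a factor $1/2$. Comparing it with Eq. (17) gives

$$f_n(z)=z+\kappa^{(t)}_v+O(2^{-t}+1/k).$$

Since $v$ is successful, $\kappa_v^{(r)}=\kappa(z)+O(\eta_n+1/k)$.

The labels beyond depth $r$ played no part in the selection of $v$. The law of large numbers therefore gives $(\mathbf P^j\omega)_v\to0$ in probability for each fixed $j\ge r$. For $z\ge L_0$, Eq. (18) holds for every $j$. Hence $\kappa^{(t)}_v-\kappa^{(r)}_v\to0$ in probability. Letting $n\to\infty$ and then $t\to\infty$ proves the claim.

By a diagonal argument, there are events $E_n\in\mathcal F$, holding w.h.p., on which this convergence holds at all points $z_1+1/m$, $m\geq1$, for one large $z_1$.

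Suppose that $\mathbb P(\operatorname{Re}\lambda_1\le a)\not\to0$. By the identity theorem, the limit in Lemma 4 equals $z+\kappa(z)$. This function is not constant, and by Eq. (22) it omits no value in $I$. This is a contradiction, so $\operatorname{Re}\lambda_1>a$ w.h.p. ∎

## E Proof of Theorem 2

**Part (a).** Let $\operatorname{Re}z\ge d_+$. If $\operatorname{Re}\kappa_0\ge0$, then $\operatorname{Re}w\ge d_+$, and therefore

$$\operatorname{Re}\kappa_0=|\tau|\sigma^2\int\frac{\operatorname{Re}(w-x)}{|w-x|^2}\,p_D(dx)>0 .$$

The subset of this closed half-plane on which $\operatorname{Re}\kappa_0>0$ is thus relatively open and closed. It contains all large real $z$, so it is the whole half-plane. Since $q\ge0$, induction shows that every denominator has positive real part when $\operatorname{Re}z>d_+$. Hence $\Lambda_r\le d_+$.

Now suppose that $q\ge q_->0$. We claim that for each $j$ there is $c_j>0$ such that all patterns of depth $j$ satisfy

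$$\operatorname{Re}(z-x+\kappa)\ge c_j,\qquad|\kappa|\le1/c_j\qquad\text{on }\{\operatorname{Re}z\ge d_+-c_j,\ |z|\le L_0\}.$$

For $j=0$ this follows from continuity. If it holds at depth $j$, then the fields of depth $j+1$ are uniformly bounded on that set and satisfy $\operatorname{Re}\kappa\ge c'$ for some $c'>0$. So the claim holds at depth $j+1$ with a small enough $c_{j+1}$. Thus $\Lambda_r<d_+$.

It remains to show that $\Lambda_r\to d_+$. Suppose instead that $\sup_r\Lambda_r<z<d_+$ for some real $z$. No denominator then has a zero on $[z,\infty)$, and by induction none has a pole there. So all denominators are positive at $z$.

Choose $q>0$ in the support of $q_{ij}$, and $x\in\operatorname{supp}p_D$. Patterns with a single branch give the denominators

$$y_0=w(z)-x,\qquad y_{j+1}=z-d_++q/y_j .$$

This Möbius map has fixed points $y_-<0<y_+$ with $y_++y_-=z-d_+<0$. Its multiplier at $y_-$ is $y_+/y_-$, which has modulus less than one. Hence every orbit except that of $y_+$ converges to $y_-$. Choosing $x$ so that $y_0\ne y_+$ produces a negative denominator, a contradiction.

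**Part (b).** By Lemma 2(a), some finite-cost pattern of depth $r_*$ has a resonance with positive real part. Hence $b_*>0$.

By genericity, $\Lambda_{r_*-1}<0$. Put $Z=\{\operatorname{Re}z\ge\Lambda_{r_*-1}/2,\ |z|\le L_0\}$. Lemma 2(b) bounds below, on $Z$, all denominators of depth less than $r_*$. Take a pattern of depth $r_*$ and cost $h$, and replace its terminal measures by $\nu_0$. The resulting field is that of a pattern of depth $r_*-1$. By Eq. (10) and Pinsker's inequality, it differs from the original field by at most $C\sqrt h$. Patterns of small cost therefore have no resonance in $Z$, and $b_*<\infty$.

By monotonicity and genericity, $\Lambda_{r_*}(b)$ is positive for $b<b_*$ and negative for $b>b_*$. The two parts of Theorem 1 complete the proof. ∎

## F Proof of Theorem 3

Here $q=\sigma^2$ and $\tau=-1$. Put $\bar d=\langle D\rangle$, $s=d_+-d_-$ and $\delta=1/\sigma$.

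If $w\in\Omega$, then some point of $\operatorname{supp}p_D$ is at distance more than $\sigma$ from $w$. So $|w-x|\ge\sigma-s$ for all $x\in[d_-,d_+]$. Expanding $1/(w-x)$ about $x=\bar d$ gives

$$z-\bar d=(w-\bar d)-\frac{\sigma^2}{w-\bar d}+O(\delta). \tag{23}$$

In the same way $w_*=\bar d+\sigma+O(\delta)$. Hence $\Lambda_0=\bar d+O(\delta)$, which is negative for large $\sigma$.

**Shallow patterns have no resonance.** Fix $z\in\mathbb H$. Let $e_j$ be the supremum of $|\kappa(z)-\kappa_0(z)|/\sigma$ over patterns of depth $j$. A denominator equals $(w-x)+(\kappa-\kappa_0)$. As long as $e_j\le\sqrt\delta$, we therefore have, for large $\sigma$,

$$e_{j+1}\le\frac{e_j+s\delta}{(1-s\delta-e_j)(1-s\delta)}\le e_j+(2+2s)\delta .$$

Since $e_0=0$, it follows that $e_j\le\sqrt\delta$ for all $j\le c\sqrt\sigma$, where $c=1/(2+2s)$. No denominator vanishes at these depths, so $\Lambda_j=\Lambda_0<0$.

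**A resonance at depth $O(\sqrt\sigma)$.** Consider patterns with a single branch and $x=d_+$ at every level. Their denominators are

$$y_0=w-d_+,\qquad y_{j+1}=z-d_++\sigma^2/y_j .$$

Let $r=\lceil\rho\sqrt\sigma\rceil$, where $\rho$ is a large constant. For complex $t$ with $|t-\pi|\le1$, put

$$\vartheta=t/r,\qquad z=d_++2i\sigma\cos\vartheta .$$

Then $|z-d_+-2i\sigma|\le C/\rho^2\le d_+/2$. In particular, $\operatorname{Re}z>0$.

Write $y_j=i\sigma\psi_{j+1}/\psi_j$ with $\psi_0=1$. The recursion becomes $\psi_{j+1}+\psi_{j-1}=2\cos\vartheta\,\psi_j$, and so

$$\psi_r=\cos t+\frac{\psi_1-\cos\vartheta}{\sin\vartheta}\,\sin t .$$

Put $u=(w-\bar d)/(i\sigma)$. Equation (23) gives

$$\frac{(u-1)^2}{u}=\frac{z-\bar d-2i\sigma}{i\sigma}+O(\delta^2).$$

Here $|z-\bar d-2i\sigma|\ge d_+/2$ and $|u|\ge1-s\delta$. So $|u-1|\ge\sqrt{d_+\delta}/2$ for large $\sigma$. Since $\psi_1-\cos\vartheta=u-1+O(\delta)$, we obtain

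$$\Big|\frac{\sin\vartheta}{\psi_1-\cos\vartheta}\Big|\le\frac{C}{\rho},$$

with $C$ independent of $\rho$. For large $\rho$, Rouché's theorem applied to $\sin t$ gives a zero of $\psi_r$ in $|t-\pi|<1$. Two consecutive $\psi_j$ cannot both vanish, so $y_{r-1}=0$ at that point. Hence $\Lambda_{r-1}>0$, and $r_*\le\rho\sqrt\sigma$.

The statements about stability follow from Theorem 1 with $b=0$. We use part (i) at depth $\lfloor c\sqrt\sigma\rfloor$ and part (ii) at depth $r_*$. ∎

## G Proof of Theorem 4

Fix $\varepsilon>0$ and put $I=[d_+-\varepsilon/2,d_+]$. Under either hypothesis, for each fixed $R$ and large $n$, at least $\sqrt n$ vertices $v$ satisfy

$$[\mathbf X^m]_{vv}=0\qquad\text{for all odd }m\le R.$$

Among them we can choose $n^{1/3}$ centres with disjoint $R$-balls. Call a centre $v$ successful if $D_v\in I$ and $D_u\ge d_+-\eta$ for all other $u$ in its ball. This has probability at least $c^{(k+1)^R}=n^{-o(1)}$. A successful centre therefore exists w.h.p., and this remains true for some sequences $R_n\to\infty$ and $\eta_n\to0$. Let $v$ be the first successful centre.

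Suppose that $\mathbb P(\operatorname{Re}\lambda_1\le d_+-\varepsilon)\not\to0$. Take the realisations given by Lemma 4, and put $g_n(\zeta)=f_n(d_++\zeta)-d_+$. Since $f_n$ does not depend on $D_v$, we may evaluate it with $D_v=d_+$. For large $|\zeta|$ we then have

$$\frac1{g_n(\zeta)}=\sum_{m\ge0}\frac{[(\mathbf A-d_+)^m]_{vv}}{\zeta^{m+1}} .$$

The coefficients are bounded by $C^m$, and for fixed $m$ they equal $[\mathbf X^m]_{vv}+O(\eta_n)$. Along a further subsequence, $g_n$ therefore converges near infinity to an odd function $g(\zeta)=\zeta+O(1/\zeta)$.

By Lemma 4, $g$ extends meromorphically to $\{\operatorname{Re}\zeta>-\varepsilon\}$, where it omits some value $t\in[-\varepsilon/2,0]$. By oddness it also extends to $\{\operatorname{Re}\zeta<\varepsilon\}$. The two extensions agree on the common strip, because they agree near infinity. Hence $g$ is meromorphic on the Riemann sphere, and so it is rational.

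The finite poles of $g$ are symmetric about the origin, so they sum to zero. Since $g(\zeta)=\zeta+O(1/\zeta)$, comparing coefficients shows that the solutions of $g(\zeta)=t$ sum to $t$. There is at least one solution, so some solution has real part at least $-\varepsilon/2$. This contradicts the fact that $g$ omits $t$ on $\{\operatorname{Re}\zeta>-\varepsilon\}$. ∎
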